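# A Converse Theorem for Energy-Based Control Barrier Functions under Inertia Uncertainty and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barriers of the form "function of position minus kinetic energy" are the motivating examples of Type-II zeroing control barrier functions. They are conservative for an exact model. We prove that they are optimal when the damping is unknown and the inertia matrix has an arbitrarily small error in the supremum norm, with no bound on its derivative. The system has at least two degrees of freedom and a compact convex input set containing zero. The constraints bound the position and remain satisfied when the speed is reduced. The interior of the set of states from which safety can be guaranteed is then an energy sublevel set, given by a shortest-path problem in configuration space. Above that level, *every* admissible input fails for some smooth plant arbitrarily close to the model. If the input matrix is constant, or has full row rank with zero interior to the input set, smooth Type-II barriers approach the optimum, even when designed independently for overlapping constraints. Under further hypotheses, including gravity compensation, we also treat known damping and a known bound on the derivative of the error.

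## I. Introduction

Zeroing control barrier functions (ZCBFs) certify that a set of states can be kept invariant [2]. They are hard to construct when inputs are bounded and constraints are numerous. Shaw Cortez, Tan and Dimarogonas [1] introduced the weaker Type-II ZCBFs in order to admit barriers obtained from passivity. For a mechanical system their barrier has the form $h=c(q)-S$, where $S$ is the kinetic energy, and their safety controller is a potential force.

Such a barrier ignores the direction of motion. A robot moving along a wall is treated as if it were moving straight at it. With an exact model, the largest safe set, called the viability kernel [3], can be much larger. This leaves three questions. How much of that gap can any method recover when the model is inexact? Which function $c$ is best? Can independently designed barriers have intersecting boundaries, a case that [1] leaves open?

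We answer these questions under Assumption 1 below. Except in the last two items, the damping is unknown and the inertia error is small only in the supremum norm.

1. None of the gap beyond the best energy barrier can be recovered. We define an escape energy $c^*(q)$ and show that the robustly safe set has interior $\{S<c^*\}$ (Theorem 1). The system may be underactuated and too weak to hold itself against gravity. The negative half applies even to a controller that knows the true plant.
2. If the input matrix is constant, or has full row rank with zero interior to the input set, smooth Type-II ZCBFs approach this optimum. One locally Lipschitz controller serves all nearby plants (Theorem 2), and overlapping constraints can be designed separately with arbitrarily small loss (Theorem 3).
3. Consider position constraints in $\mathbb R^n$, a constant input matrix, and actuators that can cancel gravity. If the derivative of the error is bounded by a large constant $\Lambda$, a Lipschitz controller gains at most $O(1/\Lambda)$ in energy over $c^*$ (Theorem 4).
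4. For the fully actuated model of [1], known damping changes the energy bound but not the form of the answer (Theorem 5).

Potential shaping and the use of total energy for obstacle avoidance go back to [4], [5]. Energy-based barriers were developed in [6], [7], and for learned models in [8], [9]. These works certify sets of a prescribed form. Reachability methods [10] and converse barrier theorems [11] cover general systems, but do not identify the form of the barrier. Closest in spirit are the converse passivity theorems [12], [13], which concern stability against all passive environments. Our converse concerns safety and needs only an arbitrarily small error.

The escape energy combines Willems's required supply [14] with the minimum initial credit of energy games [15]. Its smoothing follows standard Hamilton–Jacobi technique [16]. The main step is to force a trajectory along a prescribed curve by a small change of inertia. Stiff potentials can realize constraints [17], but a small change of inertia creates only a shallow well, which a bounded input can escape by resonance. We let the well widen exponentially along the curve. As in adiabatic expansion, this drains transverse energy faster than the input can supply it.

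*Notation:* $\mathcal M=\mathbb T^j\times\mathbb R^{n-j}$ is the configuration space and $x=(q,v)\in\mathcal M\times\mathbb R^n$ is the state. The Euclidean norm is $|\cdot|$, and $\operatorname{Int}$ denotes the interior. Smooth means $C^\infty$. A polygon is a piecewise affine path.

## II. Background

### A. Type-II ZCBFs

Let $h$ be continuously differentiable, with safe set $\mathcal C=\{h\ge0\}$, and consider the condition

$$\sup_{u\in\mathcal U}\dot h(x,u)\ge-\alpha(h(x)).\tag{1}$$

A conventional ZCBF satisfies (1) on an open set containing $\mathcal C$, with $\alpha$ continuous, strictly increasing and zero at zero [2]. A *Type-II ZCBF* satisfies (1) on some band $\{-b\le h\le a\}$ with $a,b>0$, and the continuous function $\alpha$ need be of class $\mathcal K$ only on $[0,\infty)$ [1]. We use $\alpha(h)=\max\{h,0\}$.

### B. Mechanical Systems with Uncertain Inertia

Consider

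$$\dot q=v,\qquad M(q)\dot v+C(q,v)v+\nabla P(q)+Fv=B(q)u,\qquad u\in\mathcal U\subset\mathbb R^m.\tag{2}$$

The inertia $M\succ0$, the potential $P$ and the input matrix $B$ are smooth. The Coriolis term $C$ is determined by $M$, and $F\succeq0$ is a damping matrix. Write $S(x)=\frac12v^TM(q)v$. The state must remain in a set $\mathcal X$.

**Assumption 1** (in force throughout). We have $n\ge2$. The set $\mathcal U$ is compact, convex and contains $0$. The set $\mathcal X$ is a closed proper subset of the state space, and its projection $\mathcal Q\subset\mathcal M$ is compact. If $(q,v)\in\mathcal X$, then $(q,tv)\in\mathcal X$ for $t\in[0,1]$.

This covers obstacles, joint limits and speed limits, with any pattern of overlap.

**Definition 1.** For $\delta\in(0,1)$, a *$\delta$-plant* is the system (2) with any damping matrix $\tilde F\succeq0$ and any smooth inertia $\tilde M$ satisfying

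$$(1-\delta)M\preceq\tilde M\preceq(1+\delta)M.$$

Its Coriolis term is that of $\tilde M$, and its kinetic energy is denoted $\tilde S$. A state is *robustly safe* if, for some $\delta$, every $\delta$-plant has a measurable $\mathcal U$-valued input that keeps the solution from this state in $\mathcal X$ for all $t\ge0$. The set of such states is $\mathcal R$.

The input may depend on the plant. Thus $\mathcal R$ bounds what any adaptive, predictive or learning controller can guarantee for this uncertainty. Every plant satisfies

$$\dot{\tilde S}=v^T(Bu-\nabla P-\tilde Fv).\tag{3}$$

## III. The Largest Robustly Safe Set

### A. Escape Energy

The largest rate at which the input and the potential can remove kinetic energy is

$$w(q,v)=\nabla P(q)^Tv-\min_{u\in\mathcal U}v^TB(q)u.$$

For a path $\gamma$, let $W_\gamma(s)=\int_0^sw(\gamma,\gamma')$. This work is unchanged by increasing reparametrization. Let

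$$\bar S(q)=\inf\{S(q,v):(q,v)\notin\mathcal X\}\in[0,\infty].$$

**Definition 2.** The *escape energy* is

$$c^*(q)=\inf_\gamma\ \max\Big\{\max_{s\in[0,1]}W_\gamma(s),\ \ W_\gamma(1)+\bar S(\gamma(1))\Big\},\tag{4}$$

where $\gamma:[0,1]\to\mathcal M$ ranges over polygons starting at $q$.

It is the least energy with which a bead on a frictionless wire could violate a constraint against full braking.

**Lemma 1.**

(i) The function $c^*$ is Lipschitz, has compact support, and satisfies $0\le c^*\le\bar S$.

(ii) If $c^*(q)>0$, then $c^*(q')\ge c^*(q)-w(q,q'-q)-o(|q'-q|)$ as $q'\to q$.

(iii) $\nabla(c^*+P)(q)\in B(q)\mathcal U$ for almost every $q$ with $c^*(q)>0$.

*Proof.* We have $c^*\ge0$ because $W_\gamma(0)=0$. The constant path gives $c^*\le\bar S$, so $c^*=0$ outside $\mathcal Q$. Also $c^*$ is finite, because $\bar S$ is finite somewhere. Let $\beta$ be the segment from $q$ to a nearby $q'$. Prefixing $\beta$ to paths from $q'$ gives

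$$c^*(q)\le\max\{\max_sW_\beta(s),\ W_\beta(1)+c^*(q')\}.$$

Since $W_\beta=O(|q'-q|)$ locally uniformly, (i) follows. If $c^*(q)>0$, the first entry is below $c^*(q)$ for $q'$ near $q$, which gives (ii).

At a point of differentiability, (ii) says that $\nabla(c^*+P)^Tv\ge\min_{u\in\mathcal U}v^TBu$ for all $v$. Since $B\mathcal U$ is compact and convex, separation gives (iii). ∎

**Example 1.** Suppose $\mathcal M=\mathbb R^n$, $B$ is constant, and $\nabla P(q)\in B\mathcal U$ for all $q$. Then $w\ge0$. The function $\sigma(v)=\max_{u\in\mathcal U}(-v^TBu)$ is sublinear, so straight segments are optimal in (4). Hence

$$c^*(q)=\inf_{q'}\big\{\bar S(q')+P(q')-P(q)+\sigma(q'-q)\big\}.\tag{5}$$

For a manipulator with $B=I$ and torque limits $|u_i|\le\bar u_i$, we have $\sigma(v)=\sum_i\bar u_i|v_i|$.

### B. The Converse Theorem

We first construct the widening well in flat coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$. For a positive function $r(s)$, put $z=y/r(s)$ and take the inertia

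$$\frac{ds^2}{1+|z|^2}+|dy|^2.\tag{6}$$

With momenta $(p,\xi)$ conjugate to $(s,y)$, its kinetic energy is $H=\frac12(1+|z|^2)p^2+\frac12|\xi|^2$.

**Lemma 2.** Let $L,p_0,\bar f>0$ and $\varepsilon\in(0,1)$. There is a smooth $r>0$, with $r\le1$ on $(-\infty,L+1]$, that has the following property. Apply any measurable forces $f_s,f_y$ with $|f_s|,|f_y|\le\bar f$ to (6), starting from $s=0$ and $y=\xi=0$. As long as $p\ge p_0$ and $s\le L$,

$$|z|<\varepsilon,\qquad|\xi|<\varepsilon p,\qquad\frac{d}{ds}\frac{p^2}{2}\ge f_s-\varepsilon\bar f\quad\text{a.e.}\tag{7}$$

*Proof.* Set

$$\mu=\frac{3\bar f}{\varepsilon p_0},\qquad\lambda=\frac{2\mu+\bar f/p_0}{p_0},\qquad r(s)=r_0e^{\lambda s}.$$

Choose $r_0$ so that $r\le\min\{1,p_0/(2\mu)\}$ for $s\le L+1$. The equations of motion are

$$\dot s=(1+|z|^2)p,\qquad\dot y=\xi,\qquad\dot p=\lambda|z|^2p^2+f_s,\qquad\dot\xi=-p^2z/r+f_y.$$

The transverse energy is $G=H-\frac12p^2=\frac12(p^2|z|^2+|\xi|^2)$. Using $\dot H=f_s\dot s+f_y^T\xi$, we obtain

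$$\dot G=-\lambda p^3|z|^2+pf_s|z|^2+f_y^T\xi,\qquad\frac d{dt}(y^T\xi)=|\xi|^2-p^2|z|^2+f_y^Ty.$$

Let $J=G-\mu y^T\xi$. Since $\mu|y|\le\frac12p|z|$, we have $\frac12G\le J\le\frac32G$ and $|\xi-\mu y|\le2\sqrt G$. Therefore

$$\dot J=-\mu|\xi|^2-\Big(\lambda p-\mu-\frac{f_s}p\Big)p^2|z|^2+f_y^T(\xi-\mu y)\le-2\mu G+2\bar f\sqrt G.$$

The right side is negative whenever $J>\frac32(\bar f/\mu)^2$. As $J$ starts at zero, it never exceeds this value. Hence

$$p^2|z|^2+|\xi|^2=2G\le6(\bar f/\mu)^2<\varepsilon^2p_0^2,$$

which gives the first two bounds. Finally,

$$\frac d{ds}\frac{p^2}2=\frac{\dot p}{1+|z|^2}\ge\frac{f_s}{1+|z|^2}\ge f_s-\varepsilon\bar f.\qquad∎$$

**Theorem 1.** Let Assumption 1 hold and let $x_0=(q_0,v_0)$.

(i) If $S(x_0)>c^*(q_0)$, then for every $\delta$ there is a $\delta$-plant whose solution from $x_0$ leaves $\mathcal X$ under every measurable $\mathcal U$-valued input.

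(ii) If $S(x_0)<c^*(q_0)$, then $x_0$ is robustly safe.

Consequently

$$\operatorname{Int}\mathcal R=\{(q,v):S(q,v)<c^*(q)\}.$$

*Proof.* (i) *Step 1: the curve.* Write $S_0=S(x_0)$, and note that $v_0\ne0$. By (4), there are $\eta>0$, a state $(q_1,v_1)\notin\mathcal X$ and a polygon $\gamma$ from $q_0$ to $q_1$ such that

$$S_0-W_\gamma>2\eta\ \text{ along }\gamma,\qquad S_0-W_\gamma>S(q_1,v_1)+2\eta\ \text{ at its end}.\tag{8}$$

Since $\mathcal X$ is closed, we may assume $v_1\ne0$ and $q_1\ne q_0$.

Insert a short first segment in the direction $v_0$ and a short last segment in the direction $v_1$. Subdivide the rest and move the free vertices into general position. The strict inequalities (8) persist. The polygon now visits each endpoint once and has finitely many self-crossings, all between nonparallel segments.

Because $0\in\mathcal U$, the integral of $w$ over any closed loop is nonnegative. Deleting loops therefore preserves (8). After deleting them and rounding the corners, we have a smooth embedded curve $\gamma:[0,L]\to\mathcal M$ satisfying (8), with the same initial and final directions. Parametrize it by $M$-arclength.

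*Step 2: the plant.* Extend $\gamma$ slightly beyond both ends. Complete $\gamma'$ to an $M$-orthonormal frame $\gamma',e_1,\dots,e_{n-1}$, and use the tubular chart

$$\Phi(s,y)=\gamma(s)+\sum_iy_ie_i(s).$$

In this chart, $M=ds^2+|dy|^2+O(|y|)$. Let $\bar f$ bound the components $f_s,f_y$ of the force $Bu-\nabla P$ on a fixed tube, for all $u\in\mathcal U$. Apply Lemma 2 with $p_0=\sqrt{2\eta}$ and a small $\varepsilon$. The constants in the $O(\varepsilon)$ terms below depend on neither $\varepsilon$ nor the input.

On the tube $|y|<2\varepsilon r(s)$, the inertia (6) differs from $M$ by $O(\varepsilon)$. Let $\tilde M$ be a smooth pointwise convex combination of the two. Take it equal to $M$ outside a compact subset of this tube, and equal to (6) near

$$\mathcal T=\{0\le s\le L,\ |y|\le\varepsilon r(s)\}.$$

With $\tilde F=0$, this is a $\delta$-plant for small $\varepsilon$.

*Step 3: every input fails.* The initial state has $s=0$, $y=\xi=0$ and $p^2/2=S_0$. While the solution is in $\mathcal T$ with $p\ge p_0$, the bounds (7) hold. Moreover,

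$$f_s=(Bu-\nabla P)^T\partial_s\Phi\ge-w(\gamma(s),\gamma'(s))-O(\varepsilon).$$

Integrating the last inequality of (7) gives

$$p^2/2\ge S_0-W_\gamma(s)-O(\varepsilon).\tag{9}$$

For small $\varepsilon$, (8) and (9) keep $p$ strictly above $p_0$. By (7), the solution cannot reach the side of $\mathcal T$. Since $\dot s\ge p_0$, it reaches $s=L$ by time $L/p_0$.

At that moment $q=q_1+O(\varepsilon)$ and $v=p(\gamma'(L)+O(\varepsilon))$. By (8) and (9), also $p>p_1:=\sqrt{2S(q_1,v_1)}$. The state $(q,(p_1/p)v)$ is within $O(\varepsilon)$ of $(q_1,v_1)$, so it lies outside $\mathcal X$ for small $\varepsilon$. By Assumption 1, $(q,v)\notin\mathcal X$.

(ii) Choose $\eta,\delta>0$ with $(1+\delta)S(x_0)\le c^*(q_0)-\eta$ and $\delta\max c^*<\eta$. Apply to any $\delta$-plant the braking law

$$u\in\operatorname*{argmin}_{u'\in\mathcal U}v^TB(q)u'.$$

This set-valued map is upper semicontinuous with nonempty compact convex values. Solutions therefore exist and are generated by measurable inputs [18].

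By (3), $\dot{\tilde S}\le-w(q,v)$. By Lemma 1(ii), $c^*-\tilde S$ is nondecreasing while $c^*>0$. It starts at or above $\eta$, so it stays there. Thus

$$S\le\frac{c^*-\eta}{1-\delta}<c^*\le\bar S.$$

The solution is bounded and remains in $\mathcal X$ for all time.

The last claim follows because $\{S\le c^*\}$ has interior $\{S<c^*\}$. ∎

**Remark 1.** The plant in (i) agrees with the model outside an arbitrarily thin tube. For $n\ge3$, finitely many curves with distinct starting points can be made disjoint. A single plant then defeats an arbitrarily fine net of states in any bounded open subset of $\{S>c^*\}$. The derivatives of $\tilde M$ are very large in this construction. Section IV-A treats bounded derivatives.

### C. Mixed-Initiative Controller

The braking law is discontinuous and leaves no room for a task. We now replace it by a controller of the type proposed in [1].

**Definition 3.** An *energy barrier* is a pair of smooth maps $c:\mathcal M\to\mathbb R$ and $u_s:\mathcal M\to\mathcal U$ such that $0$ is a regular value of $c$ and, for some $b>0$:

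- the set $\{c\ge-b\}$ is compact, and $Bu_s=\nabla(c+P)$ on it;
- $c+b\le\bar S$ on $\{c\ge0\}$.

Let $\phi_a:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[a,\infty)$. For a locally Lipschitz $\mathcal U$-valued nominal controller $u_{nom}$, define

$$u^*=(1-\phi_a(\hat h))u_s+\phi_a(\hat h)u_{nom},\qquad\hat h=c-(1+\delta)S.\tag{10}$$

This law uses only the model.

**Assumption 2.** Either $B$ is constant, or $B(q)$ has rank $n$ for all $q$ and $0\in\operatorname{Int}\mathcal U$.

The first alternative includes robots with unactuated joints.

**Theorem 2.**

(i) Let $(c,u_s)$ be an energy barrier, and let $\delta\max c<(1-\delta)b$. For every $\delta$-plant, $\tilde h=c-\tilde S$ is a Type-II ZCBF whose safe set $\tilde{\mathcal C}$ lies in $\mathcal X$. The controller (10) is locally Lipschitz, takes values in $\mathcal U$, and makes $\tilde{\mathcal C}$ forward invariant. If $\tilde F\succ0$, it also makes $\tilde{\mathcal C}$ asymptotically stable.

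(ii) Under Assumption 2, for every $\varepsilon>0$ there is an energy barrier with $c^*-\varepsilon\le c\le c^*$. Hence, for any compact $\mathcal Z\subset\operatorname{Int}\mathcal R$, one can choose $c$, $\delta$ and $a$ so that $u^*=u_{nom}$ on $\mathcal Z$ and $\mathcal Z\subset\tilde{\mathcal C}$ for all $\delta$-plants.

*Proof.* (i) On $\tilde{\mathcal C}$ we have $S\le c/(1-\delta)<c+b\le\bar S$, so $\tilde{\mathcal C}\subset\mathcal X$. On $\{\tilde h\ge-b\}$ we have $c\ge-b$. There, by (3), the input $u_s$ gives

$$\dot{\tilde h}=v^T\tilde Fv\ge0.$$

Thus $\tilde h$ is a Type-II ZCBF.

The law (10) is a convex combination of admissible inputs with smooth weights. Since $\hat h\le\tilde h$, it equals $u_s$ wherever $\tilde h\le0$. Each compact set $\{\tilde h\ge-t\}$ with $0\le t<b$ is therefore forward invariant. This proves invariance and stability.

Now let $\tilde F\succ0$, and choose $t\in(0,b)$ with $\nabla c\ne0$ on $\{-t\le c\le0\}$. A solution on which $\tilde h$ is a constant in $[-t,0)$ has $v\equiv0$. Then (2) gives $\nabla c=Bu_s-\nabla P=0$, a contradiction. LaSalle's principle gives attractivity, as in [1].

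(ii) Put $\eta=\varepsilon/5$ and $\Psi=c^*+P$. By Lemma 1(iii), there is a measurable $u_0:\mathcal M\to\mathcal U$ with $Bu_0=\nabla\Psi$ almost everywhere on $\{c^*>0\}$. For instance, take the solution of least norm there and zero elsewhere.

Let a subscript $\rho$ denote convolution with a nonnegative mollifier of radius $\rho$. Let $\chi:\mathcal M\to[0,1]$ be smooth, compactly supported, and equal to $1$ near $\mathcal Q$. Define

$$c_0=\chi\,\big((1-\theta)\Psi_\rho-P\big),\qquad u_s=\chi\,(1-\theta)\big((u_0)_\rho+d\big).$$

If $B$ is constant, take $\theta=0$ and $d=0$. Otherwise take a small $\theta>0$ and

$$d=B^T(BB^T)^{-1}\big((Bu_0)_\rho-B(u_0)_\rho\big),$$

which is $O(\rho)$ on the support of $\chi$. By convexity, $u_s$ is $\mathcal U$-valued in the first case. It is $\mathcal U$-valued in the second when $\rho$ is small relative to $\theta$, because $0\in\operatorname{Int}\mathcal U$.

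For small $\theta$ and $\rho$, we have $|c_0-c^*|\le\eta$ everywhere. On $\{c^*\ge\eta\}$ we also have

$$\nabla(c_0+P)=(1-\theta)(Bu_0)_\rho=Bu_s.$$

By Sard's theorem, $c_0$ has a regular value $\ell\in(3\eta,4\eta)$. Set $c=c_0-\ell$ and $b=\eta$. Then $c^*-5\eta\le c\le c^*-2\eta$. In particular $\{c\ge-b\}\subset\{c^*\ge\eta\}$ and $c+b\le\bar S$, so $(c,u_s)$ is an energy barrier.

Finally, $c^*-S$ has a positive minimum on $\mathcal Z$. Hence $\tilde h\ge\hat h\ge a$ on $\mathcal Z$ when $\varepsilon$, $\delta$ and $a$ are small. ∎

The barrier $\tilde h$ depends on the value of the inertia but not on its derivatives. For barriers with this property, the relaxation introduced in [1] is unavoidable.

**Proposition 1.** Let $h(q,v,A)$ be continuously differentiable, where $A$ ranges over positive definite matrices. Suppose that, for some $\delta$, the function $h(q,v,\tilde M(q))$ is a conventional ZCBF for every $\delta$-plant, with a common $\alpha$ and a common open domain $\mathcal D$. Then $\{h(q,v,M(q))\ge0\}$ contains either every rest state $(q,0)$ or none.

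*Proof.* For $\tilde M=(1+\psi)M$ and $\tilde F=0$, the Euler–Lagrange equation is

$$(1+\psi)(M\dot v+Cv)+(\nabla\psi^Tv)Mv+\nabla P=Bu+S\nabla\psi.\tag{11}$$

Fix $(q,v)\in\mathcal D$ with $v\ne0$. For any $\nu$ with $\nu^Tv=0$, there is a smooth $\psi$ with $|\psi|\le\delta$, $\psi(q)=0$ and $\nabla\psi(q)=\nu$. At this state it changes neither the inertia nor its time derivative, and it adds $SM^{-1}\nu$ to $\dot v$.

Since $\mathcal U$ is bounded and $\nu$ can be scaled freely, (1) forces $\nabla_vh^TM^{-1}\nu=0$. So $\nabla_vh$ is parallel to $Mv$. Letting $v\to0$ along two independent directions shows that $\nabla_vh=0$ at rest states in $\mathcal D$. There $\dot h=0$, so (1) gives $h\ge0$.

Thus $\{q:h(q,0,M(q))\ge0\}=\{q:(q,0)\in\mathcal D\}$. This set is both closed and open in the connected space $\mathcal M$. ∎

### D. Multiple Type-II ZCBFs

With an exact model, two constraints that can each be satisfied may be impossible to satisfy together. In the interior of the robustly safe sets, this cannot happen.

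**Theorem 3.** Let $\mathcal X=\bigcap_{i=1}^N\mathcal X_i$, where each $\mathcal X_i$ satisfies Assumption 1 and has escape energy $c_i^*$ and robustly safe set $\mathcal R_i$.

(i) We have $c^*=\min_ic_i^*$ and $\operatorname{Int}\mathcal R=\bigcap_i\operatorname{Int}\mathcal R_i$.

(ii) Let $(c_i,u_{s_i})$ be any energy barriers for the sets $\mathcal X_i$. For every $\beta>0$ and almost every $\tau>0$, the pair

$$c=-\frac1\beta\log\sum_ie^{-\beta c_i}-\tau,\qquad u_s=\sum_i\omega_iu_{s_i},\qquad\omega_i=\frac{e^{-\beta c_i}}{\sum_le^{-\beta c_l}},$$

is an energy barrier for $\mathcal X$. It satisfies $0\le\min_ic_i-c\le\tau+\beta^{-1}\log N$.

*Proof.* Since $\bar S=\min_i\bar S_i$, part (i) follows from (4) and Theorem 1.

For (ii), the stated bound is the usual estimate for the soft minimum, used for barriers in [19]. Let $b=\min_ib_i$. On $\{c\ge-b\}$, every $c_i\ge-b_i$. This set is therefore compact, and on it

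$$\nabla(c+P)=\sum_i\omega_i\nabla(c_i+P)=Bu_s.$$

On $\{c\ge0\}$ we have $c+b\le\bar S_i$ for every $i$. Convexity gives $u_s\in\mathcal U$, and Sard's theorem makes $0$ a regular value for almost every $\tau$. ∎

Under Assumption 2, Theorems 2 and 3 show that separate designs approach the joint optimum. No separation of the constraint boundaries is needed.

## IV. Additional Knowledge of the Model

### A. Bounded Derivative of the Inertia Error

Here a *Lipschitz controller* is a system $\dot\zeta=\Gamma(\zeta,x)$, $u=\kappa(\zeta,x)\in\mathcal U$, with $\zeta(0)$ fixed and $\Gamma,\kappa$ locally Lipschitz. We require that $\zeta$ cannot blow up in finite time while $x$ is bounded. Static, time-varying and adaptive laws of this form are included.

**Theorem 4.** In the setting of Example 1, let $\mathcal X=\mathcal Q\times\mathbb R^n$. There is a constant $C_0$, depending only on $M,P,B,\mathcal U,\mathcal Q$, with the following property. Let $\delta\in(0,1)$ and $\Lambda\ge C_0$, and let $x_0\in\mathcal X$ satisfy

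$$S(x_0)>c^*(q_0)+C_0/\Lambda.$$

Then every Lipschitz controller fails to keep the solution from $x_0$ in $\mathcal X$ for some undamped plant $\tilde M=(1+\psi)M$, where $\psi$ is smooth, $|\psi|\le\delta$ and $|\nabla\psi|\le\Lambda$.

*Proof.* The constants $C_i$ below depend only on the listed data. Let $R\in(0,1]$. By (5), there is $q_1\notin\mathcal Q$ with

$$P(q_1)-P(q_0)+\sigma(q_1-q_0)\le c^*(q_0)+R.$$

Take a plane containing $q_0$, $q_1$ and the direction $v_0$. It contains two circles of radius $R$ tangent to $v_0$ at $q_0$, and $q_1$ lies outside at least one of them. Follow that circle for less than a full turn, until heading toward $q_1$, and then go straight. Smooth the junction, and stop early if the distance from $\mathcal Q$ reaches $1$.

This gives a smooth embedded curve $\gamma$ that ends outside $\mathcal Q$ and has curvature at most $2/R$. Since $w\ge0$, we have $W_\gamma\le c^*(q_0)+C_1R$ along it. Parametrize it by $M$-arclength.

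Suppose $S(x_0)>c^*(q_0)+(C_1+1)R$. Run the controller on the model constrained to slide along $\gamma$:

$$\ddot s=\gamma'(s)^T(Bu-\nabla P).$$

Then $dS/ds\ge-w(\gamma,\gamma')$, so $S\ge R$ throughout and the motion reaches the end of $\gamma$. The reaction force

$$f=M\dot v+Cv+\nabla P-Bu$$

satisfies $f^T\gamma'=0$ and $|f|\le C_2(1+S/R)$. Hence $\nu=f/S$ is a Lipschitz function of $s$, normal to $\gamma$, with $|\nu|\le2C_2/R$. By (11), the constrained motion solves the unconstrained closed-loop equations if $\psi=0$ and $\nabla\psi=\nu$ along $\gamma$.

It remains to approximate these data by a smooth $\psi$. Extend $\gamma$ slightly, and extend $\nu$ to a compactly supported Lipschitz normal field with the same bound. Choose smooth compactly supported normal fields $\nu_k\to\nu$ uniformly, with uniformly bounded derivatives. In Euclidean tubular coordinates $q=\gamma(s)+y$, set

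$$\psi_k=\chi(|y|/\rho)\,\nu_k(s)^Ty,$$

where $\chi$ is a fixed cutoff equal to $1$ near $0$. For a small fixed $\rho$ and all large $k$, we have $|\psi_k|\le\delta$ and $|\nabla\psi_k|\le C_3/R$. This holds because the terms of $\nabla\psi_k$ containing $\nu_k'$ carry a factor $y$. For the same reason,

$$|\psi_k(q)|+|\nabla\psi_k(q)-\nu(s)|\le D|q-\gamma(s)|+\|\nu_k-\nu\|_\infty$$

for all $s$ and all $q$ near $\gamma(s)$, with $D$ independent of $k$.

By (11) and Grönwall's inequality, the closed-loop solutions for $\psi_k$ converge to the constrained motion. They therefore leave $\mathcal X$ for large $k$. Take $R=C_3/\Lambda$ and $C_0=(C_1+1)C_3$. ∎

### B. Known Damping

Now suppose that all plants share a known damping matrix $F\succeq0$, and let $\mathcal R_F$ be the corresponding robustly safe set. For an $M$-unit vector $e$, put

$$w_F(q,e,E)=w(q,e)+\sqrt{2E}\,e^TFe.$$

Along a polygon parametrized by $M$-arclength, solve

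$$E'=-w_F(\gamma,\gamma',E).\tag{12}$$

Let $c_F(q)$ be the infimum of the values $E(0)>0$ for which, along some polygon from $q$, the solution stays positive and ends above $\bar S$. For $F=0$ this is $c^*$.

**Theorem 5.** Suppose that $B=I$ and $\nabla P(q)\in\operatorname{Int}\mathcal U$ on $\mathcal Q$, as in [1, Example 1]. Then $\operatorname{Int}\mathcal R_F=\{S<c_F\}$. For each compact $\mathcal Z$ in this set, there are $\delta>0$ and smooth maps $c(q)$ and $u_s(q,v)\in\mathcal U$ with the following property. For every $\delta$-plant with damping $F$, the function $c-\tilde S$ is a Type-II ZCBF whose safe set lies between $\mathcal Z$ and $\mathcal X$ and is forward invariant under (10).

*Proof.* Positive solutions of (12) depend continuously on the polygon and increase with $E(0)$. Prefixing a segment, as in Lemma 1, shows that $c_F$ is Lipschitz with $0\le c_F\le\bar S$. It also shows that, almost everywhere on $\{c_F>0\}$,

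$$\nabla c_F^Te+w_F(q,e,c_F)\ge0\quad\text{for all $M$-unit }e.\tag{13}$$

*Necessity.* Let $S(x_0)>c_F(q_0)$ and follow the proof of Theorem 1(i), with the solution $E$ of (12) from $S_0$ in place of $S_0-W_\gamma$. Loops may still be deleted, because $E+P$ is nonincreasing. Up to time $L/p_0$, (3) bounds the speed independently of $\varepsilon$, so $\bar f$ can be chosen to cover the damping force too. In Step 3,

$$f_s\ge-w_F(\gamma,\gamma',p^2/2)-O(\varepsilon).$$

Comparison with (12) gives $p^2/2\ge E-O(\varepsilon)$. This replaces (9), and the rest is unchanged.

*Sufficiency.* By hypothesis, $w(q,e)\ge w_0>0$ for $q\in\mathcal Q$ and $M$-unit $e$. For $\theta\in(0,1)$, the function $(1-\theta)c_F$ therefore satisfies (13) with right side $\theta w_0$.

Mollify this function to accuracy $\eta$ and subtract a regular value in $(3\eta,4\eta)$, as in Theorem 2. The inequality is affine in the gradient, and $w_F$ is uniformly continuous on compact sets. For small $\eta$ we thus obtain a smooth $c$ with $c+\eta\le\bar S$ and

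$$\nabla c^Te+w_F(q,e,\max\{c,0\})\ge\theta w_0/2\quad\text{on the compact set }\{c\ge-\eta\}.\tag{14}$$

For small $\theta$ and $\eta$, also $\mathcal Z\subset\{S<c\}$. For every plant, $\tilde h=c-\tilde S$ satisfies

$$\dot{\tilde h}=v^T(\nabla c+\nabla P-u+Fv),$$

which does not involve $\tilde M$.

For a small $E_0>0$, (14) gives $\nabla c^Te+w(q,e)\ge0$ on $\{-\eta<c<E_0\}$. There the input $u=\nabla(c+P)$ lies in $\mathcal U$ and gives $\dot{\tilde h}\ge0$. At each state with $S=c\ge E_0$, (14) supplies a constant input that gives $\dot{\tilde h}>0$ nearby.

A partition of unity combines these inputs into a smooth $\mathcal U$-valued $u_s$ with $\dot{\tilde h}\ge0$ on a neighborhood of the compact set $\{S=c\}$. For small $\delta,a,b$, this neighborhood contains $\{-b\le\tilde h\le a\}$ for every $\delta$-plant. The inclusions and forward invariance now follow as in Theorem 2. ∎

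## V. Applications

**A point mass.** Let $M=B=I$ and $P=0$, and let $\mathcal Q$ and $\mathcal U$ be unit discs, with no speed limit. By (5), $c^*(q)=1-|q|$ on $\mathcal Q$. The exact model can circle along the boundary at unit speed, with $S=\frac12$ where $c^*=0$. Theorem 1 shows that an arbitrarily small inertia error can make a collision from such a state unavoidable.

This example also shows that the order $1/\Lambda$ in Theorem 4 is sharp. Let $\Lambda\ge1$, start on the boundary heading toward the center with $S=1/(20\Lambda)$, and apply $u=0$. By (11), the path has curvature at most $\Lambda$ when $\delta\le\frac12$. Wait for the time in which the model travels a distance $1/(4\Lambda)$. For small $\delta$, every plant of Theorem 4 then has $c^*>1/(5\Lambda)$ and $S<1/(10\Lambda)$. A fast Lipschitz switch to the controller of Theorem 2 keeps all these plants safe, provided $\delta$ is small enough.

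**An overhead crane.** Let $q=(y,\vartheta)$ be the trolley position and swing angle. Only the trolley is actuated, with $|u|\le\bar u$, and $P=mgl(1-\cos\vartheta)$. Impose the overlapping constraints $|y|\le\bar y$ and $|\vartheta|\le\bar\vartheta<\pi$.

The work along a path is the change in $P$ plus $\bar u$ times the total variation of $y$. The cheapest exits are to raise the load to $\bar\vartheta$, or to lower it and travel to the nearer end of the rail. Thus, on $\mathcal Q$,

$$c^*(y,\vartheta)=\max\Big\{0,\ \min\{\bar u(\bar y-|y|),\,P(\bar\vartheta)\}-P(\vartheta)\Big\}.$$

The safety input of Theorem 2 is a smoothing of a simple rule on $\{c^*>0\}$: push inward at full force within distance $P(\bar\vartheta)/\bar u$ of the nearer end, and otherwise apply no force.

**A planar thrust vehicle.** Consider a vehicle in a bounded room, under gravity, with a torque and a thrust along one body axis. The inputs do no work when it slides perpendicular to that axis at fixed attitude. At least one of the two sliding directions does not climb, so $c^*\equiv0$ and $\mathcal R$ has empty interior. A guarantee for an open set of states must therefore use information beyond Definition 1, such as a bound on the derivative of the inertia error.

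## VI. Conclusion

For mechanical systems satisfying Assumption 1, with unknown damping and inertia known in the supremum norm, we determined the interior of the largest robustly safe set. It depends on the velocity only through the kinetic energy. Under Assumption 2, passivity-based Type-II ZCBFs exhaust this set, respect the input constraints, and can be designed separately for overlapping constraints.

We have not decided the threshold states $S=c^*$, or whether smooth energy barriers approach $c^*$ for every state-dependent underactuated $B$. For a finite derivative bound, Theorem 4 gives the sharp order of the possible gain in its setting, and the exact safe set remains open.

## References

[1] W. Shaw Cortez, X. Tan, and D. V. Dimarogonas, "A robust, multiple control barrier function framework for input constrained systems," *IEEE Control Syst. Lett.*, vol. 6, 2022. arXiv:2205.13726.

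[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conf.*, 2019.

[3] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[4] M. Takegaki and S. Arimoto, "A new feedback method for dynamic control of manipulators," *J. Dyn. Syst. Meas. Control*, vol. 103, 1981.

[5] D. E. Koditschek, "The control of natural motion in mechanical systems," *J. Dyn. Syst. Meas. Control*, vol. 113, 1991.

[6] W. Shaw Cortez, C. K. Verginis, and D. V. Dimarogonas, "Safe, passive control for mechanical systems with application to physical human-robot interactions," *IEEE Int. Conf. Robot. Autom.*, 2021.

[7] A. Singletary, S. Kolathaya, and A. D. Ames, "Safety-critical kinematic control of robotic systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[8] "Bayesian safety guarantees for port-Hamiltonian systems with learned energy functions," arXiv:2512.24493.

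[9] S. Betteti, M. Lahijanian, and L. Laurenti, "Safe-by-design learning via energy-based neural networks," arXiv:2609.36942, 2026.

[10] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[11] J. Liu, "Converse barrier functions via Lyapunov functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[12] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[13] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[14] J. C. Willems, "Dissipative dynamical systems, part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[15] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, and J. Srba, "Infinite runs in weighted timed automata with energy constraints," *FORMATS*, 2008.

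[16] A. Fathi and A. Siconolfi, "PDE aspects of Aubry–Mather theory for quasiconvex Hamiltonians," *Calc. Var. Partial Differ. Equ.*, vol. 22, 2005.

[17] H. Rubin and P. Ungar, "Motion under a strong constraining force," *Commun. Pure Appl. Math.*, vol. 10, 1957.

[18] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[19] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Syst. Lett.*, vol. 3, 2019.
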